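# Stochastic Proximal Iteration: A Necessary and Sufficient Condition for the 1/k Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryu and Boyd proved that stochastic proximal iteration (SPI) has mean-square error $\mathcal O(1/k)$ for smooth random functions with restricted strong convexity. Later work gave weaker sufficient conditions. We give a condition that is also necessary. To any convex problem with finite subgradient variance at the solution we attach a *critical radius* $R(\alpha)$. When the noise is nondegenerate, SPI with step sizes $C/k$ attains error $k^{-1/2}$ in probability for some $C$ if and only if $R(\alpha)=\mathcal O(\sqrt\alpha)$. For sub-Gaussian noise, the same condition characterizes the mean-square rate. No smoothness, Lipschitz bound, or constraint qualification is assumed. We also characterize slower polynomial rates and obtain the best possible constant and step-size threshold in Ryu and Boyd's theorem.

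## 1 Introduction

Suppose we observe i.i.d. convex functions $f_1,f_2,\ldots$ and wish to minimize their mean $F$. SPI uses each function once, through its proximal mapping. Ryu and Boyd [RB] showed that it attains the classical rate $\mathbf E\|x_k-x^\star\|^2=\mathcal O(1/k)$ under assumptions of smoothness, curvature, and integrability.

Each of these assumptions has since been relaxed. It is tempting to guess that curvature of $F$ is all that matters, but SPI can miss the rate even when $F(x)=x^2/2$ and the noise at the solution is $\pm1$. On exactly which problems does SPI attain the rate?

We answer this question for problems whose noise at the solution has a finite, nonsingular covariance. Section 2 describes the setting and earlier work. Section 3 introduces the critical radius, which measures how far from $x^\star$ an iterate can be before the pull toward $x^\star$ outweighs the noise.

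Section 4 contains the main result, Theorem 1. Its converse direction is a lower bound valid for every individual problem. Section 5 applies the same tools to constant step sizes, and Sections 6 and 7 give examples and remaining questions.

**Note.** Complete proofs and counterexamples are in Appendices A–E.

## 2 Problem Setup and Algorithm

### 2.1 Notation and Terminology

For a closed proper convex function $f$ on $\mathbf R^n$ and $\alpha>0$, let $T_{\alpha f}x$ be the minimizer of $\alpha f(p)+\frac12\|p-x\|^2$. This mapping is nonexpansive.

The symbol $\mathcal O$ denotes an upper bound. We write $X_k=\mathcal O_P(\rho_k)$ if $\sup_k\mathbf P(|X_k|>K\rho_k)\to0$ as $K\to\infty$.

### 2.2 Random Function Model

Let $f(x;\omega)$ be jointly measurable, with $\omega$ in a complete probability space, and closed, proper, and convex in $x$. Its domain may depend on $\omega$. Put $F=\mathbf Ef$.

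Our **standing assumption** is that there are a point $x^\star$ with $\mathbf E|f(x^\star)|<\infty$, a measurable $g\in\partial f(x^\star)$, and a number $0<\sigma<\infty$ such that
$$\mathbf Eg=0,\qquad \mathbf E\|g\|^2\le\sigma^2.$$
Then $x^\star$ minimizes $F$. The results hold for any admissible choice of $g$ and $\sigma$.

We call the noise *nondegenerate* if $\Sigma=\mathbf Egg^T\succ0$, or equivalently if
$$\tau=\min_{\|u\|=1}\mathbf E|u^Tg|>0.$$
We call it *sub-Gaussian* if $\mathbf Ee^{\varepsilon\|g\|^2}<\infty$ for some $\varepsilon>0$. Both properties concern only the point $x^\star$, and are assumed only where stated.

### 2.3 Stochastic Proximal Iteration

Given a deterministic $x_0$, step sizes $\alpha_k>0$, and independent copies $f_k$ of $f$, SPI is
$$x_k=T_{\alpha_kf_k}x_{k-1}.$$

Theorem 4 of [RB] assumes *restricted strong convexity*: $f(x)-\frac12x^TMx$ is convex for an integrable random $M\succeq0$ with $\lambda=\lambda_{\min}(\mathbf EM)>0$. It also assumes twice differentiability, a square-integrable Lipschitz constant for $\nabla f$, and a common domain with $x^\star$ in its relative interior. For $\alpha_k=C/k$, it gives mean-square error $\mathcal O(1/k)$, $\mathcal O(\log k/k)$, or $\mathcal O(k^{-C\lambda})$, according as $C\lambda$ is above, equal to, or below $1$.

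Asi and Duchi [AD19] removed smoothness under restricted strong convexity. Other extensions cover random constraints [PN18], Hilbert spaces [ESW20], strongly convex samples without Lipschitz gradients [RSD24], and similarity conditions [TMCR25]. Zhu, Bao, Sun, and Yuan [ZBSY25] treat quadratic growth with locally Lipschitz samples, and show that their bounds are tight on a particular problem. Last-iterate bounds on function values are given in [VFA26].

The closest earlier work is by Pătrașcu [Pat19]. He derives the $\mathcal O(1/k)$ rate from *weak linear regularity*, a global quadratic growth condition on the averaged Moreau envelope with a slack of order $\alpha$. We take from that paper the idea of measuring growth through this envelope.

These results give sufficient conditions. We know of no earlier characterization of the problems on which SPI attains the rate.

## 3 Analysis Preliminaries

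### 3.1 The Critical Radius

Subtracting the noise from $f$ leaves the nonnegative convex function
$$h(z)=f(x^\star+z)-f(x^\star)-g^Tz.$$
Define its Moreau envelope and the mean of that envelope by
$$h_\alpha(z)=\min_p\Big\{h(p)+\frac1{2\alpha}\|p-z\|^2\Big\},\qquad H_\alpha(z)=\mathbf Eh_\alpha(z).$$
The *critical radius* is
$$R(\alpha)=\sup\{\|z\|:H_\alpha(z)\le\alpha\sigma^2\}\in(0,\infty].$$

The envelope discounts rare, steep functions. Such a function may contribute much to $F$, but its effect on one proximal step is limited by $h_\alpha(z)\le\|z\|^2/(2\alpha)$.

The following criteria bound the radius.

**Proposition 1.** *Each of the following implies $R(\alpha)=\mathcal O(\sqrt\alpha)$ as $\alpha\to0$.*

1. *For every unit vector $u$, with positive probability, $\liminf_{t\downarrow0,\,u'\to u}h(tu')/t^2>0$.*
2. *For some $\mu>0$ and all $z$ near $0$, we have $F(x^\star+z)-F(x^\star)\ge\mu\|z\|^2$, and $h$ has a subgradient at $z$ of norm at most $A_z+L\|z\|$. Here $A_z,L\ge0$ are random, $\sup_z\mathbf EA_z^2<\infty$, and $\mathbf EL<\infty$.*

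The first criterion involves no moments, and it includes restricted strong convexity.

### 3.2 One Step of the Iteration

**Lemma 1.** *Choose coordinates so that $x^\star=0$. Let $x_+=T_{\alpha f}x$ and $d=\|x-\alpha g\|^2-\|x_+\|^2$. Then $d\ge0$, and for every $z$,*
$$\|x_+\|^2\le\|x\|^2-2\alpha g^Tx+2\alpha^2\|g\|^2-\alpha h_\alpha(x),\tag{1}$$
$$z^Tx_+\ge z^T(x-\alpha g)-\alpha h_\alpha(z)-d/2.\tag{2}$$

Inequality (1) is a variant of estimates in [AD19, Pat19] and gives our upper bounds. Inequality (2) gives the lower bounds. It is useful because the terms $d$ telescope in expectation.

## 4 Asymptotic Analysis

### 4.1 Characterization of the Rate

**Theorem 1.** *Assume that:*

- *$\alpha_k=Ck^{-b}$ for a fixed $b\in(1/2,1]$,*
- *the noise is nondegenerate.*

*Put $\rho_k=k^{1/2-b}$. The following are equivalent.*

*(a) $R(\alpha)=\mathcal O(\alpha^{1-1/(2b)})$ as $\alpha\to0$.*

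*(b) There is $C_0$ such that $\|x_k-x^\star\|=\mathcal O_P(\rho_k)$ for every $C\ge C_0$ and every $x_0$.*

*(c) $\|x_k-x^\star\|=\mathcal O_P(\rho_k)$ for some $C>0$ and some $x_0$.*

*If the noise is sub-Gaussian, they are also equivalent to:*

*(d) There is $C_0$ such that $\mathbf E\|x_k-x^\star\|^2=\mathcal O(\rho_k^2)$ for every $C\ge C_0$ and every $x_0$.*

*The implications from (a) do not require nondegeneracy.*

For $b=1$, this identifies the weakest hypothesis under which the $1/k$ rate of [RB] holds. If the hypothesis fails, more slowly decaying polynomial step sizes do not help.

**Corollary 1.** *Assume the noise is nondegenerate and sub-Gaussian. There exist $x_0$, $C>0$, and $b\in(0,1]$ for which $\alpha_k=Ck^{-b}$ gives*
$$\mathbf E\|x_k-x^\star\|^2=\mathcal O(1/k)$$
*if and only if $R(\alpha)=\mathcal O(\sqrt\alpha)$. In that case $b=1$ works for all large $C$ and all $x_0$.*

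### 4.2 Uniformity in the Starting Point

The condition in Theorem 1 is local. In particular, it allows $F$ to grow only linearly, which weak linear regularity excludes. The next theorem identifies what a global condition adds. It needs no tail assumption beyond finite variance.

**Theorem 2.** *Let $\alpha_k=C/k$, and consider the following statements.*

*(a) $R(\alpha)=\mathcal O(\sqrt\alpha)$ and $\liminf_{\|z\|\to\infty}H_1(z)/\|z\|^2>0$.*

*(b) For every sufficiently large $C$ there is $K$ such that, for all $k>m\ge0$ and all $x$, the iteration started from $x_m=x$ satisfies*
$$\mathbf E\|x_k-x^\star\|^2\le\frac Kk\big(1+(m+1)\|x-x^\star\|^2\big).$$

*(c) For some $C$ and $K$, this bound holds with $m=0$ for all $k\ge1$ and all $x$.*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c). If the noise is nondegenerate, all three are equivalent.*

Condition (a) is a centered form of weak linear regularity, and (a) $\Rightarrow$ (b) is essentially Theorem 4.2 of [Pat19]. Our contribution here is the two converses.

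### 4.3 Sharp Constants

Under the curvature assumption of [RB], their threshold for $C$ can be halved, with no smoothness or domain assumption.

**Theorem 3.** *Assume that:*

- *$f(x)-\frac12x^TMx$ is convex for an integrable random $M\succeq0$,*
- *$\lambda=\lambda_{\min}(\mathbf EM)>0$,*
- *$\alpha_k=C/k$.*

*If $2C\lambda>1$, then*
$$\limsup_{k\to\infty}k\,\mathbf E\|x_k-x^\star\|^2\le\frac{C^2\sigma^2}{2C\lambda-1}.$$
*Otherwise, $\mathbf E\|x_k-x^\star\|^2=\mathcal O(k^{-c})$ for every $0<c<2C\lambda$.*

The threshold, the constant, and the limiting exponent are best possible (Example 4). For differentiable samples with $M=\lambda I$, the theorem follows from the one-step contraction in [RSD24]. Here every realization of $M$ may be singular.

### 4.4 Proof Outline and Remarks

The main step is (c) $\Rightarrow$ (a) in Theorem 1. Take $b=1$ and $x^\star=0$. If (a) fails, there are arbitrarily large $m$ and points $z$ with $H_{\alpha_m}(z)\le\alpha_m\sigma^2$ and $\|z\|\gg m^{-1/2}$. Sum (2) from $m+1$ to $Lm$ and divide by $\|z\|$. With $u=z/\|z\|$, this gives
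$$u^Tx_{Lm}\ge u^Tx_m-\sum_{i=m+1}^{Lm}\alpha_iu^Tg_i-\text{remainder},$$
where the remainder is negligible in probability compared with $m^{-1/2}$.

Noise that pushes the iterate along $u$ is therefore almost never undone during this window. With probability bounded below independently of $L$, the error at time $Lm$ is still at least $m^{-1/2}$. This is $\sqrt L$ times the claimed rate.

## 5 Non-Asymptotic Analysis

### 5.1 Size of the Noise Dominated Region

With a constant step size, the critical radius bounds the error from both sides.

**Theorem 4.** *Assume that $\alpha_k=\alpha$ and $R=R(\alpha)<\infty$. Then, for every $k\ge1$,*
$$\mathbf E\|x_k-x^\star\|\le R\Big(9+\frac{\|x_0-x^\star\|^2}{k\alpha^2\sigma^2}\Big).$$
*If $j=\lfloor(\tau R/(18\alpha\sigma^2))^2\rfloor\ge1$, then for every $m\ge0$,*
$$\mathbf E\|x_m-x^\star\|+\mathbf E\|x_{m+j}-x^\star\|\ge\frac{\tau^2R}{240\sigma^2}.$$
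*In all cases,*
$$\frac{\tau^2}{480\sigma^2}R-\alpha\tau\le\limsup_{k\to\infty}\mathbf E\|x_k-x^\star\|\le9R.$$

### 5.2 Proof Outline and Remarks

Summing (1) bounds the error averaged over time. Coupling the iteration with a copy started at $x^\star$ converts this into a bound on each iterate. The same coupling transfers a lower bound for that copy to an arbitrary starting point.

Theorem 7 of [RB] gives an exponentially decaying transient, but requires restricted strong convexity and has no matching lower bound. For SGD at minima that are flat of order $s$, the stationary scale $\alpha^{1/s}$ is established in [ZMM26]. The critical radius is also similar in spirit to the local modulus of continuity of [ZCDL16].

## 6 Examples

### 6.1 Logistic Regression

Let $f(x)=\log(1+e^{-yw^Tx})$, where $y=\pm1$, $w$ is sub-Gaussian, and $\mathbf Eww^T\succ0$. Suppose $F$ has a minimizer. Then $\|g\|\le\|w\|$, and $\nabla^2f(x^\star)$ is a positive multiple of $ww^T$.

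Proposition 1 and Theorem 1 give mean-square error $\mathcal O(1/k)$ for large $C$, without regularization, projection, or averaging. Since $F$ grows linearly, neither restricted strong convexity nor weak linear regularity holds.

### 6.2 Tangent Constraints

For $s\ge2$, let $S_\pm=\{p\in\mathbf R^2:\pm p_2\ge|p_1|^s\}$. Let $f(x)$ be $\xi^Tx$ plus the convex indicator of one of these sets, chosen by a fair coin. Here $\xi$ is an independent standard Gaussian vector. Then $x^\star=0$, and with $g=\xi$,
$$H_\alpha(z)=\frac{\operatorname{dist}(z,S_+)^2+\operatorname{dist}(z,S_-)^2}{4\alpha}.$$

If both distances are at most $\delta$, the nearest point $p\in S_+$ satisfies $|p_1|^s\le p_2\le2\delta$. Hence $\|z\|\le3\delta+(2\delta)^{1/s}$. Conversely, $(r,0)$ is within $r^s$ of both sets. So $R(\alpha)$ has exact order $\alpha^{1/s}$.

SPI therefore attains the $1/k$ rate for $s=2$ and misses it for every $s>2$. In both cases the empirical risk minimizer is exact once both sets have been sampled.

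## 7 Conclusion and Further Directions

Under nondegenerate noise of finite variance, the critical radius decides whether SPI attains the classical rate in probability. It also decides the mean-square rate when the noise is sub-Gaussian.

Two questions remain. With degenerate noise, Theorem 2 still characterizes bounds that are uniform over restarts, but we do not characterize the rate from a single starting point. Also, the bounds in Theorem 4 differ by a factor of order $\sigma^2/\tau^2$, which is at least $n$. A radius that depends on direction might reduce this gap.

# Appendices

## A Conventions

We take $x^\star=0$ throughout. The objects $g_i$, $h_{i,\alpha}$, and $d_i$ belong to step $i$. Proximal points and Moreau envelopes are measurable by the theory of normal integrands [RW98, Chapter 14].

## B Basic Properties

**Lemma 2.**

1. *The function $h_\alpha$ is convex, $0\le h_\alpha(z)\le\|z\|^2/(2\alpha)$, and $h_\alpha(tz)\le th_\alpha(z)$ for $t\in[0,1]$. In $\alpha$, $h_\alpha$ is nonincreasing and $\alpha h_\alpha$ is nondecreasing. The same holds for $H_\alpha$.*
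2. *$R$ is nondecreasing, $R(t\alpha)\le t^2R(\alpha)$ for $t\ge1$, and*
$$\|z\|\le R(\alpha)\big(1+H_\alpha(z)/(\alpha\sigma^2)\big).\tag{3}$$
3. *Suppose $R(\alpha)=\mathcal O(\alpha^\theta)$ with $0<\theta\le1/2$. There is $B>R(1)$ such that, for $\alpha\le1$ and $y=\|z\|/B$,*
$$H_\alpha(z)\ge\sigma^2\alpha^{1-2\theta}y^2-\alpha\sigma^2\quad(y\le1),\qquad H_1(z)\ge\sigma^2y\quad(y\ge1).\tag{4}$$

*Proof.* Part 1 follows from the definition, since $h$ is convex and $h\ge h(0)=0$. It implies that $R$ is nondecreasing.

If $H_{t\alpha}(z)\le t\alpha\sigma^2$, then $H_\alpha(z)\le t^2\alpha\sigma^2$, so $H_\alpha(z/t^2)\le\alpha\sigma^2$. This proves $R(t\alpha)\le t^2R(\alpha)$. Dividing $z$ by $1+H_\alpha(z)/(\alpha\sigma^2)$ proves (3) in the same way.

For part 3, part 2 lets us choose $B$ with $R(\alpha)<B\alpha^\theta$ on all of $(0,1]$. If $\alpha^\theta\le y\le1$, put $\alpha'=y^{1/\theta}\in[\alpha,1]$. Then $\|z\|>R(\alpha')$, so
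$$H_\alpha(z)\ge H_{\alpha'}(z)>\sigma^2y^{1/\theta}\ge\sigma^2\alpha^{1-2\theta}y^2.$$
If $y<\alpha^\theta$, the claimed lower bound is negative. If $y\ge1$, then $H_1(z)\ge yH_1(z/y)\ge y\sigma^2$. □

Since $R$ is monotone, it suffices to check $R(\alpha)=\mathcal O(\alpha^\theta)$ along a sequence $\alpha_m=Cm^{-b}$ with $b>0$.

*Proof of Proposition 1.* For the first criterion, suppose the conclusion fails. Then there are $\alpha_j\to0$ and $z_j$ with $H_{\alpha_j}(z_j)\le\alpha_j\sigma^2$ and $\|z_j\|/t_j\to\infty$, where $t_j=\sqrt{\alpha_j}$. We may assume $u_j=z_j/\|z_j\|\to u$. By Lemma 2,
$$\mathbf E\min_{u'}\Big\{\frac{h(t_ju')}{t_j^2}+\frac{\|u'-u_j\|^2}{2\alpha_j}\Big\}=\frac{H_{\alpha_j}(t_ju_j)}{t_j^2}\le\frac{\sigma^2t_j}{\|z_j\|}\to0.$$
Along a subsequence, the minimum tends to zero almost surely. Its minimizers then satisfy $u_j'\to u$ and $h(t_ju_j')/t_j^2\to0$, contradicting the hypothesis.

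For the second criterion, let $v$ be the given subgradient. We have $h(z)\le\|v\|\|z\|$ and $h_\alpha(z)\ge\max\{0,h(z)-\alpha\|v\|^2/2\}$. Since $\|v\|\le2\max\{A_z,L\|z\|\}$,
$$h(z)-h_\alpha(z)\le2\alpha A_z^2+2\|z\|^2\min\{\alpha L^2,L\}.$$
By dominated convergence, there is $\beta$ such that $H_\alpha(z)\ge\mu\|z\|^2/2-\beta\alpha$ on a fixed ball about $0$, for all small $\alpha$. Within this ball, points of $\{H_\alpha\le\alpha\sigma^2\}$ have norm $\mathcal O(\sqrt\alpha)$. That set is convex and contains $0$, so for small $\alpha$ it has no points outside the ball. □

## C Auxiliary Results

*Proof of Lemma 1.* Optimality of $x_+$ gives $w:=x-\alpha g-x_+\in\alpha\partial h(x_+)$. Hence $w^Tx_+\ge\alpha h(x_+)\ge0$, and
$$d=2w^Tx_++\|w\|^2\ge0.\tag{5}$$
For $0<\delta<1$, Young's inequality gives
$$\|w\|^2\ge\delta\|x-x_+\|^2-\frac\delta{1-\delta}\alpha^2\|g\|^2.\tag{6}$$
Taking $\delta=1/2$ yields $d\ge\alpha h_\alpha(x)-\alpha^2\|g\|^2$, which is (1).

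For any $p$, the subgradient inequality and $h(x_+)\ge0$ give $w^Tp\le\alpha h(p)+w^Tx_+$. Therefore
$$w^Tz\le\alpha h(p)+\tfrac12\|z-p\|^2+w^Tx_++\tfrac12\|w\|^2.$$
Minimizing over $p$ gives $w^Tz\le\alpha h_\alpha(z)+d/2$, which is (2). □

We record two consequences. Taking expectations in (1),
$$\mathbf E\|x_+\|^2\le\|x\|^2-\alpha H_\alpha(x)+2\alpha^2\sigma^2.\tag{7}$$
Also, (2) rearranges to $\|x_+-z\|^2\le\|x-z-\alpha g\|^2+2\alpha h_\alpha(z)$. So the iteration started from $x_m=z$ satisfies
$$\mathbf E\|x_l-z\|^2\le\sum_{i=m+1}^l\big(\alpha_i^2\sigma^2+2\alpha_iH_{\alpha_i}(z)\big).\tag{8}$$

**Lemma 3** (Chung's lemma; see [Pol87, §2.2]). *Let $c,s,D>0$. Suppose finite numbers $e_k\ge0$ satisfy $e_k\le(1-c/k)e_{k-1}+Dk^{-1-s}$ for all large $k$. If $c>s$, then $\limsup k^se_k\le D/(c-s)$. If $c<s$, then $e_k=\mathcal O(k^{-c})$.*

**Lemma 4** (Persistence of noise). *Let $l>m$, suppose $\alpha_i\le\alpha$ for $m<i\le l$, and put $N=\sum_{i=m+1}^l\alpha_ig_i$. Let $z\ne0$ satisfy $H_\alpha(z)\le\alpha\sigma^2$, and put $u=z/\|z\|$. There is a random variable $Y\ge0$ with*
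$$u^Tx_l\ge u^Tx_m-u^TN-\frac Y{\|z\|},\qquad\mathbf E[Y\mid x_m]\le\frac{\|x_m\|^2+3(l-m)\alpha^2\sigma^2}2.\tag{9}$$
*Moreover, with $1/\infty=0$,*
$$\mathbf E\|x_m\|+\mathbf E\|x_l\|\ge\frac\tau6\Big(\sum_{i=m+1}^l\alpha_i^2\Big)^{1/2}-\frac{3(l-m)\alpha^2\sigma^2}{2R(\alpha)}.\tag{10}$$

*Proof.* All sums are over $m<i\le l$. Summing (2) gives the first inequality in (9), with
$$Y=\sum\big(\alpha_ih_{i,\alpha_i}(z)+d_i/2\big).$$
By Lemma 2, $\alpha_iH_{\alpha_i}(z)\le\alpha^2\sigma^2$. Since $g_i$ is centered and independent of the past, telescoping gives
$$\mathbf E\Big[\sum d_i\Bigm|x_m\Big]\le\|x_m\|^2+\sigma^2\sum\alpha_i^2.$$
This proves (9).

For (10), let $\tilde x_i$ use the same functions and step sizes but start from $\tilde x_m=0$. Nonexpansiveness and (9), applied to this copy, give
$$\|x_m\|+\|x_l\|\ge\|\tilde x_l\|\ge(-u^TN)_+-\tilde Y/\|z\|,\qquad\mathbf E\tilde Y\le\tfrac32(l-m)\alpha^2\sigma^2.$$

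Put $X_i=\alpha_iu^Tg_i$, and let $\epsilon_i$ be independent random signs. Khintchine's inequality [Sza76] states that $\mathbf E|\sum\epsilon_ic_i|\ge(\sum c_i^2/2)^{1/2}$ for real $c_i$. Using symmetrization, this inequality, and then Jensen's inequality,
$$\mathbf E(-u^TN)_+=\tfrac12\mathbf E\Big|\sum X_i\Big|\ge\tfrac14\mathbf E\Big|\sum\epsilon_iX_i\Big|\ge\frac{\big(\sum(\mathbf E|X_i|)^2\big)^{1/2}}{4\sqrt2}\ge\frac\tau6\Big(\sum\alpha_i^2\Big)^{1/2}.$$
Letting $\|z\|$ approach $R(\alpha)$ proves (10). □

## D Main Results

### D.1 Proof of Theorem 1

The implications (b) $\Rightarrow$ (c) and (d) $\Rightarrow$ (b) are immediate. Put $\theta=1-1/(2b)$, so that
$$\alpha_k^\theta=C^\theta\rho_k,\qquad\alpha_k^{2-2\theta}=\alpha_k^{1/b}=C^{1/b}/k.$$

**(c) $\Rightarrow$ (a).** Suppose (c) holds and (a) fails. Along a subsequence of integers $m$, there are points $z_m$ with
$$H_{\alpha_m}(z_m)\le\alpha_m\sigma^2,\qquad\|z_m\|/\rho_m\to\infty,\qquad u_m:=z_m/\|z_m\|\to u.$$
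All limits in $m$ are taken along this subsequence. By (c), choose $K$ so that each event $A_m=\{\|x_m\|\le K\rho_m\}$ has probability at least $1/2$.

Fix an integer $L\ge2$, and apply (9) with $l=Lm$, $\alpha=\alpha_m$, and $z=z_m$. Since $m\alpha_m^2=C^2\rho_m^2$, Markov's inequality gives
$$\mathbf P\big(A_m\cap\{Y>\rho_m\|z_m\|\}\big)\le\frac{(K^2+3LC^2\sigma^2)\rho_m}{2\|z_m\|}\to0.$$

The sum $N$ is independent of $A_m$, and its normalized weights satisfy $\alpha_i/\rho_m\le Cm^{-1/2}$. By the Lindeberg central limit theorem, $u_m^TN/\rho_m$ converges in law to a centered Gaussian with variance
$$v_L=C^2\,u^T\Sigma u\int_1^Lt^{-2b}\,dt\ \ge\ v_2>0.$$

If $A_m$ occurs, $-u_m^TN\ge(K+2)\rho_m$, and $Y\le\rho_m\|z_m\|$, then (9) gives $\|x_{Lm}\|\ge\rho_m=L^{b-1/2}\rho_{Lm}$. Thus, with $Z$ standard Gaussian,
$$\liminf_m\mathbf P\big(\|x_{Lm}\|\ge L^{b-1/2}\rho_{Lm}\big)\ge\tfrac12\mathbf P(\sqrt{v_2}\,Z\ge K+2)>0.$$
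The right side does not depend on $L$, while $L^{b-1/2}\to\infty$. This contradicts (c).

For the remaining implications, take $B$ from Lemma 2 and let $C\ge C_0:=(32B^2/\sigma^2)^b$.

**(a) $\Rightarrow$ (b).** We first localize by the argument of Robbins and Siegmund [RS71]. By (7),
$$\|x_k\|^2+\sum_{i\le k}\alpha_iH_{\alpha_i}(x_{i-1})+2\sigma^2\sum_{i>k}\alpha_i^2$$
is a nonnegative supermartingale. Hence, almost surely, the middle sum stays bounded and $\|x_k\|$ converges. Since $\sum\alpha_i=\infty$ and eventually $H_{\alpha_i}\ge H_1$, we have $H_1(x_k)\le\sigma^2$ infinitely often. Therefore $\lim\|x_k\|\le R(1)<B$ almost surely.

Given $\varepsilon>0$, choose $m\ge2$ with $\alpha_m\le1$ and $\mathbf P(\sup_{i\ge m}\|x_i\|>B)\le\varepsilon$. For $k\ge m$, let
$$E_k=\{\|x_i\|\le B\text{ for }m\le i<k\},\qquad e_k=\mathbf E[\|x_k\|^2\mathbf 1_{E_k}].$$
The events $E_k$ decrease, and $E_k$ is determined before step $k$. So (4) and (7) give
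$$e_k\le(1-2/k)e_{k-1}+3\sigma^2C^2k^{-2b}\qquad(k>m).$$
Lemma 3 yields $e_k=\mathcal O(\rho_k^2)$. Finally, $\mathbf P(\|x_k\|>K\rho_k)\le\varepsilon+e_k/(K^2\rho_k^2)$ for $k\ge m$, which proves (b).

**(a) $\Rightarrow$ (d).** We use an exponential Lyapunov function, a standard device when the drift is bounded; see [Haj82, GP23]. For a point $x$, write
$$y=\|x\|/B,\qquad s=\sqrt{1+y^2},\qquad U(x)=e^s-e.$$
The inequalities $e^t\ge1+t+t^2/2$ and $1-e^{-t}\le\min\{t,1\}$, at $t=s-1$, give
$$y^2\le U(x)\le e^s\min\{y^2,1\}.\tag{11}$$

Let $\alpha\le1$. Set $Q=h_\alpha(x)$ if $y\le1$, and $Q=yh_1(x/y)$ if $y>1$. Define
$$G=\frac{\alpha^2\|g\|^2-\alpha g^Tx}{sB^2},\qquad W=\frac{\alpha Q}{2sB^2}.$$
By Lemma 2, $Q\le h_\alpha(x)$ and $0\le W\le1/4$. Inequality (1) and concavity of the square root show that the value of $s$ at $x_+$ is at most $s+G-W$. Consequently,
$$U(x_+)+e\le\tfrac12e^s(e^{2G}+e^{-2W})\le\tfrac12e^s(e^{2G}+1-W).\tag{12}$$

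We bound the two random terms separately. We have $\mathbf EG\le\alpha^2\sigma^2/B^2$ and $|G|\le\alpha\|g\|/B+\alpha^2\|g\|^2/B^2$. Since $e^{2G}\le1+2G+2G^2e^{2|G|}$ and $g$ is sub-Gaussian,
$$\mathbf Ee^{2G}\le1+D\alpha^2$$
for all sufficiently small $\alpha$, uniformly in $x$. Next, (4) and $\min\{y^2,y\}/s\ge\frac12\min\{y^2,1\}$ give
$$\mathbf EW\ge\frac{\sigma^2\alpha^{1/b}}{4B^2}\min\{y^2,1\}-\frac{\alpha^2\sigma^2}{2B^2}.$$

Substituting in (12) and using (11), we get a constant $D'$ independent of $x$ with
$$\mathbf EU(x_+)\le\Big(1-\frac{\sigma^2\alpha^{1/b}}{8B^2}+D'\alpha^2\Big)U(x)+eD'\alpha^2.$$
Since $\alpha^2=o(\alpha^{1/b})$ and $C\ge C_0$, for all large $k$,
$$\mathbf EU(x_k)\le(1-2/k)\mathbf EU(x_{k-1})+eD'C^2k^{-2b}.$$
These expectations are finite, because $d_i\ge0$ implies $\|x_k\|\le\|x_0\|+\sum_{i\le k}\alpha_i\|g_i\|$. Lemma 3 and (11) now give (d). □

### D.2 Proof of Corollary 1

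Theorem 1 gives sufficiency, and necessity when $b=1$. Suppose the rate holds with $b<1$. Apply (10) with $\alpha=\alpha_m$ and $l-m=\lceil1/\alpha_m\rceil=o(m)$. Its left side is $\mathcal O(m^{-1/2})=o(\sqrt{\alpha_m})$, so
$$\Big(\frac\tau6-o(1)\Big)\sqrt{\alpha_m}\le\Big(\frac32+o(1)\Big)\frac{\alpha_m\sigma^2}{R(\alpha_m)}.$$
Hence $R(\alpha_m)=\mathcal O(\sqrt{\alpha_m})$. □

### D.3 Proof of Theorem 2

**(a) $\Rightarrow$ (b).** By (4) and the growth of $H_1$ at infinity, there is $\mu>0$ with $H_\alpha(z)\ge\mu\|z\|^2-\alpha\sigma^2$ for all $z$ and all $\alpha\le1$.

Take $C\ge2/\mu$, and put $k_0=\lceil C\rceil$, $m'=\max\{m,k_0\}$, $D=3C^2\sigma^2$, and $e_k=\mathbf E\|x_k\|^2$. For $k>m'$, inequality (7) gives $e_k\le(1-2/k)e_{k-1}+D/k^2$, so
$$k(k-1)e_k\le(k-1)(k-2)e_{k-1}+D.$$
Summing gives $e_k\le(m'e_{m'}+D)/k$. This proves (b) when $m\ge k_0$. When $m<k_0$, combine it with the bound $e_k\le\|x\|^2+4C^2\sigma^2$ for $m\le k\le k_0$, which also follows from (7).

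Clearly (b) implies (c). The converses follow from the next two steps.

**(c) implies growth at infinity.** Start from $x_0=z$ and fix $k\ge4K$. Lemma 2 gives $\alpha_iH_{\alpha_i}\le\max\{C,1\}H_1$. By (8),
$$\|z\|^2\le2\mathbf E\|x_k\|^2+2\mathbf E\|x_k-z\|^2\le\frac{1+\|z\|^2}2+4C^2\sigma^2+4k\max\{C,1\}H_1(z).$$
Thus $\liminf_{\|z\|\to\infty}H_1(z)/\|z\|^2>0$.

**The bound on $R$.** Under (c) with nondegenerate noise, Theorem 1 gives $R(\alpha)=\mathcal O(\sqrt\alpha)$.

Under (b) with arbitrary noise, fix an integer $L\ge\max\{8K,2\}$. For $m\ge1$, start from any $x_m=z$ with $H_{\alpha_m}(z)\le\alpha_m\sigma^2$. Using (8) with $l=Lm$,
$$\|z\|^2\le\frac{2K(1+2m\|z\|^2)}{Lm}+\frac{6LC^2\sigma^2}m.$$
The coefficient of $\|z\|^2$ on the right is at most $1/2$. Hence $R(\alpha_m)^2=\mathcal O(1/m)$. □

### D.4 Proof of Theorem 3

The function $h(z)-\frac12z^TMz$ is convex and has subgradient $0$ at $0$. By monotonicity, the vector $w$ in (5) satisfies $w^Tx_+\ge\alpha x_+^TMx_+$. Also,
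$$\min_p\{2\alpha p^TMp+\delta\|x-p\|^2\}=2\alpha x^TM(I+2\alpha M/\delta)^{-1}x.$$
Combining these facts with (5) and (6) gives
$$\mathbf E\|x_+\|^2\le\|x\|^2-2\alpha x^T\mathbf E\big[M(I+2\alpha M/\delta)^{-1}\big]x+\frac{\alpha^2\sigma^2}{1-\delta}.$$

As $\alpha\to0$, the expected matrix tends to $\mathbf EM$ by dominated convergence. So for every $0<c<2C\lambda$ and all large $k$,
$$\mathbf E\|x_k\|^2\le(1-c/k)\mathbf E\|x_{k-1}\|^2+\frac{C^2\sigma^2}{(1-\delta)k^2}.$$
Apply Lemma 3. When $2C\lambda>1$, let $c\uparrow2C\lambda$ and $\delta\downarrow0$. □

### D.5 Proof of Theorem 4

Put $\varphi_k=\mathbf E\|x_k\|$. Summing (7) and applying (3) gives
$$\frac1k\sum_{m=0}^{k-1}\varphi_m\le R\Big(3+\frac{\|x_0\|^2}{k\alpha^2\sigma^2}\Big).\tag{13}$$

Let $\psi_j$ be the expected norm after $j$ steps started from $0$. Couple the iteration with a copy restarted from $0$ at time $m$. Nonexpansiveness gives
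$$|\varphi_{m+j}-\psi_j|\le\varphi_m.$$
Average $\psi_j\le\varphi_m+\varphi_{m+j}$ over $0\le m<k$ and let $k\to\infty$. By (13), $\psi_j\le6R$ for every $j$. Hence $\varphi_k\le\varphi_m+6R$ for all $m<k$, and averaging once more proves the upper bound.

For the lower bound, put $s_*=\tau R/(18\sigma^2)$. If $j=\lfloor s_*^2/\alpha^2\rfloor\ge1$, then $t=\alpha\sqrt j/s_*$ lies in $[1/\sqrt2,1]$. By (10),
$$\varphi_m+\varphi_{m+j}\ge\frac{\tau^2R}{216\sigma^2}(2t-t^2)\ge\frac{\tau^2R}{240\sigma^2}.$$
This also gives the bound on the limit superior. If $j=0$, then $s_*<\alpha$ and that bound is nonpositive. □

## E Counterexamples

**Example 1.** *A quadratic objective and bounded noise at the solution do not imply the $1/k$ rate.*

Fix $s>2$. Let $t>0$ have density $\pi(t)=t^{s-1}e^{-t}/\Gamma(s)$, and let $\xi$ be an independent random sign. On $\mathbf R$, set
$$f(x)=\xi x+\frac{(|x|-t)_+}{\pi(t)}.$$
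Then $F(x)=x^2/2$, $g=\xi$, and we take $\sigma=1$. The envelope $h_\alpha(z)$ vanishes unless $t<|z|$, an event of probability at most $|z|^s$. Therefore
$$H_\alpha(z)\le\frac{|z|^{s+2}}{2\alpha},\qquad R(\alpha)\ge(2\alpha^2)^{1/(s+2)}.$$
By Theorem 1, step sizes $C/k$ fail to give error $\mathcal O_P(k^{-1/2})$ for every $C$ and $x_0$.

On bounded intervals, the Lipschitz constant of $f$ has moments of every order $q<s/(s-1)$. Taking $s$ close to $2$ shows that the second moment of $A_z$ in Proposition 1 cannot be replaced by any lower moment.

**Example 2.** *Finite variance does not suffice for Theorem 1(d).*

Let $f(x)=\xi x+\sqrt{1+x^2}$, where $\xi$ is symmetric and $\mathbf P(|\xi|>t)=t^{-3}$ for $t\ge1$. Proposition 1 gives $R(\alpha)=\mathcal O(\sqrt\alpha)$. With $x_0=0$ and $\alpha_k=C/k$,
$$x_k\ge-\sum_{i\le k}\alpha_i\xi_i-C(1+\log k).$$
Jensen's inequality, conditionally on $\xi_1$, gives
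$$\mathbf Ex_k^2\ge C^2\,\mathbf E(-\xi_1-1-\log k)_+^2\ge\frac{C^2}{2(2+\log k)^3}.$$

**Example 3.** *The implication (c) $\Rightarrow$ (a) in Theorem 1 can fail for degenerate noise.*

Let $f(x)=x^4$ for $x\ge0$ and $f(x)=\infty$ otherwise, with $g=0$ and any $\sigma>0$. From $x_0=-1$, every later iterate equals $0$. Yet $R(\alpha)\ge(\alpha\sigma^2)^{1/4}$.

**Example 4.** *Theorem 3 is sharp.*

Let $f(x)=\frac\lambda2\|x\|^2+\xi^Tx$, with $\mathbf E\xi=0$ and $\mathbf E\|\xi\|^2=\sigma^2$. Put $P_k=\prod_{i\le k}(1+C\lambda/i)^2$, which is asymptotic to a positive multiple of $k^{2C\lambda}$. Solving the recursion gives
$$\mathbf E\|x_k\|^2=\frac1{P_k}\Big(\|x_0\|^2+C^2\sigma^2\sum_{i\le k}\frac{P_{i-1}}{i^2}\Big).$$
If $2C\lambda>1$, then $k\,\mathbf E\|x_k\|^2\to C^2\sigma^2/(2C\lambda-1)$. The mean-square error has exact order $\log k/k$ if $2C\lambda=1$, and $k^{-2C\lambda}$ if $2C\lambda<1$.
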